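# A diffusion model is a checkable proof of the manifold hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are used to estimate the dimension of the data manifold, but the guarantees for these estimators assume that the manifold exists and that the model is correct. We show that a diffusion model can be used to decide whether the manifold exists. Our test addresses the question of Fefferman, Mitter and Narayanan: does an arbitrary distribution lie near a $k$-dimensional manifold of given reach and volume? It uses a constant number of held-out points and runs in polynomial time, even when $k$ grows and the volume is exponential in $k$. A test that uses only samples needs exponentially many of them. If the hypothesis holds and the model has inverse-polynomial error, the test accepts. If the test accepts, then for any model, most of the distribution lies near a smooth closed manifold of the same dimension, whose reach is smaller by a polynomial factor.

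## 1 Introduction

The manifold hypothesis says that high-dimensional data concentrate near a manifold of much lower dimension $k$. It is often assumed and hard to check. Fefferman, Mitter and Narayanan [9] made it a precise testing problem and solved it, using a number of samples exponential in $k$ and a running time exponential in the number of samples.

Stanczuk, Batzolis, Deveney and Schönlieb [20] proposed reading $k$ from a trained diffusion model. They proved that the exact score is asymptotically normal to the data manifold, and they recovered dimensions as large as 100 from the singular values of sampled scores. On MNIST their method gives 152, while a nearest-neighbour estimator gives about 14. Their theorem cannot certify such a number, since it assumes a manifold, a regular density on it, an exact score and vanishing noise. None of these is known to hold for real data.

We give a test whose positive answers need none of these assumptions. It takes an arbitrary distribution and treats the model as an untrusted black box. A poor model can cause a false rejection, but it cannot produce a false certificate. The number of model evaluations is polynomial and does not depend on the ambient dimension. Thus a diffusion model can witness a manifold that is exponentially too large to write down.

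The main difficulty is that a distribution on a manifold need not spread in all tangent directions at any one scale. We therefore replace the spectrum at one noise level by a least-squares recursion across noise levels. The recursion predicts a tangent plane from a noisy view of a data point and revises it as the noise decreases. We prove that if these revisions are usually small, the predicted planes can be assembled into one global manifold.

## 2 Related Work

Several diffusion-based dimension estimators followed [20]. Kamkari et al. [10] differentiate the log-density in the noise level. Leung et al. [13] proved this estimator correct on submanifolds, and Seo et al. [19] studied its minimax rate. Yeats et al. [21] relate dimension to the denoising loss. Martinez et al. [14] prove consistency of the singular value method on stratified spaces. All these results assume the geometric structure.

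The closest work on testing that structure is [9]. Lerario et al. [12] treat algebraic varieties, and Choi [6] gives certificates that exhibit a fitted manifold. These methods use samples alone. To our knowledge, no earlier test for the problem of [9] has cost polynomial in $k$ and in the logarithm of the volume. Conditional samples [3] and untrusted proofs [5] are known to help with other distribution testing problems, and accurate scores are known to give density estimates [4].

Our proof borrows several ideas. Passing constraints on jets from fine to coarse scales comes from Whitney extension [8]. Planning on a sampled tree comes from [11], and the stability argument from [2]. Exponentially shifted partitions come from [16], and keeping only the points that are padded at every scale from [15].

## 3 Background: Score-based diffusion models

Let $\mu$ be any probability measure on the closed unit ball $\mathbb B\subset\mathbb R^d$, and let $X\sim\mu$. We index the variance exploding process by the precision $t=\sigma^{-2}$ and write
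$$\xi_t=tX+W_t,$$
where $W$ is an independent Brownian motion. Then $\xi_t/t$ is $X$ plus Gaussian noise of variance $\sigma^2$. If $p_\sigma$ is its density, the optimal denoiser is
$$m_t=\mathbb E[X\mid \xi_t]=y+\sigma^2\nabla\log p_\sigma(y),\qquad y=\xi_t/t .$$
We use the following standard facts [17]. The variable $m_t$ is also the conditional mean of $X$ given the whole path up to time $t$, so it is a martingale. The process $\xi$ is Markov and satisfies $d\xi_t=m_t\,dt+dB_t$ for a Brownian motion $B$.

A *model* is any family of measurable maps $\hat m_t:\mathbb R^d\to\mathbb B$ with $\hat m_0=0$. A score network defines one through the formula above, followed by projection onto $\mathbb B$. On a grid of times, the model's *sampler* takes the steps
$$\xi_{t+h}=\xi_t+h\,\hat m_t(\xi_t)+\sqrt h\,Z,\qquad Z\sim\mathcal N(0,I).$$

## 4 Proposed Method for Testing the Manifold Hypothesis

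The *reach* of a set is the largest distance within which nearest points on it are unique. Let $\mathcal G(k,\tau,V)$ be the class of compact $k$-dimensional $C^2$ submanifolds of $\mathbb R^d$ without boundary, with reach at least $\tau$ and volume at most $V$. They need not be connected.

Fix $1\le k<d$, $\tau\in(0,1]$, $v\ge1$, $\varepsilon>0$ and $\eta\in(0,1/10]$. Put $V=v\omega_k\tau^k$, where $\omega_k$ is the volume of the unit $k$-ball. Following [9], the hypothesis is
$$\mathbb E\operatorname{dist}(X,\mathcal M)^2\le\varepsilon^2\quad\text{for some }\mathcal M\in\mathcal G(k,\tau,V).\tag{H}$$

**Parameters.** The quantity $S(r)=v(4\tau/r)^k$ bounds the size of an $r$-net of such a manifold. Set
$$\Lambda=\log S(\varepsilon)=\log v+k\log(4\tau/\varepsilon),\qquad \varepsilon'=C_1\varepsilon/\sqrt\eta .$$
Throughout, $R$ is an integer satisfying
$$R\ge C_0\Lambda/\eta,\qquad \varepsilon\le\tau R^{-20},\tag{1}$$
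where $C_0$ and $C_1$ are absolute constants. If $\log v$, $1/\tau$ and $1/\eta$ are polynomial in $k$, then $R$ and $1/\varepsilon$ can be taken polynomial in $k$ too.

**Scales.** Define
$$r_j=\tau R^{-10-j},\qquad\sigma_j=r_{j+1},\qquad t_j=\sigma_j^{-2},\qquad t_*=R^2/\varepsilon^2,\qquad b=R^{32}.$$
Let $L$ be the least $j\ge0$ with $r_j^2\le\varepsilon\tau$. To obtain the time grid, divide each interval between $0<t_0<\dots<t_{L+4}<t_*$ evenly into the fewest steps of length at most $\varepsilon^{18}$. Call the model *accurate* if
$$\mathbb E|\hat m_t(\xi_t)-m_t|^2\le\varepsilon^{22}\quad\text{at every grid time }t>0 .$$
The left side is the model's excess denoising loss.

**Trees.** A *node* $w$ of level $j\in\{0,\dots,L\}$ is a state at time $t_j$. A *leaf* is a state at time $t_*$. In both cases the *anchor* $c_w$ is the model's output at that state. To *grow a tree* at a node, run the sampler from it $b$ times independently up to time $t_{j+1}$, or up to $t_*$ if $j=L$. Then grow a tree at each resulting child that is not a leaf.

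For an affine map $\ell$ on $\mathbb R^d$, scalar or vector valued, and a node $w$ of level $j$, put
$$\|\ell\|_w^2=\frac{\tau^2}{R^6}\left(\frac{|\ell(c_w)|^2}{r_j^4}+\frac{\|D\ell\|_{\mathrm{HS}}^2}{r_j^2}\right).$$
At a leaf let $Q_w(\ell)=|\ell(c_w)|^2/\varepsilon^2$. At a node of level $j$ let
$$Q_w(\ell)=\min_{\ell'}\Big\{\|\ell'-\ell\|_w^2+\frac1b\sum_{w'\text{ child of }w}\mathbf 1\{|c_{w'}-c_w|\le2r_j\}\,Q_{w'}(\ell')\Big\}.\tag{2}$$
This is the cost of bending $\ell$, one scale at a time, until it nearly vanishes on the model's samples. It is a positive semidefinite quadratic form and is additive over the components of $\ell$. Hence (2) is computed by linear algebra in dimension $d+1$.

**Algorithm 1: test at a held-out point $x$.**

1. Draw $\xi_t=tx+W_t$ on the grid and set $c_j=\hat m_{t_j}(\xi_{t_j})$. For $j\le L$, let $w_j$ be the node $\xi_{t_j}$.
2. Grow $b$ independent trees at $w_0$. Each defines a symmetric matrix $A$ by $n^\top An=Q_{w_0}(y\mapsto\langle n,y-c_0\rangle)$. Average the matrices $A\,\mathbf 1\{\operatorname{tr}A\le R^{15}\}$.
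3. Let the columns of $U$ be orthonormal eigenvectors for the $d-k$ smallest eigenvalues of this average. Set $\ell_{-1}(y)=U^\top(y-c_0)$.
4. For $j=0,\dots,L$, grow a fresh tree at $w_j$, and let $\ell_j$ be the minimiser in (2) for $\ell=\ell_{j-1}$.
5. The point *passes* if the following three conditions hold.
   - **(a)** For $0\le j\le L+4$, we have $|x-c_j|\le r_j$ and $f_x/\hat f\le R^2S(\sigma_j)$. Here $f_x$ and $\hat f$ are the densities of the observed grid path up to $t_j$, under step 1 and under the sampler respectively. Both are explicit products of Gaussian densities.
   - **(b)** For $0\le j\le L$, we have $\|\ell_j-\ell_{j-1}\|_{w_j}\le R$.
   - **(c)** $|\ell_L(x)|\le\varepsilon'$.

As in [20], step 3 reads a normal space from a spectrum. Here the spectrum also accounts for the constraints from all finer scales.

## 5 Theoretical Analysis

The zero set of $\ell_j$ is a proposed tangent plane. On a manifold of reach $\tau$, moving a distance $r$ turns the tangent plane by at most about $r/\tau$ and shifts it by at most about $r^2/\tau$. This motivates (b).

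For the converse, observe that $\ell_j$ depends on $x$ only through noise of size at least $\sigma_j$. Points much closer together than $\sigma_j$ can therefore be coupled so that they receive the same plane. This holds for every model, and it forces the local proposals to be consistent.

**Theorem 5.1.** *Assume (1). Algorithm 1 uses at most $\varepsilon^{-38}$ model evaluations and $\operatorname{poly}(d,1/\varepsilon)$ further operations of real linear algebra. Let $\mu$ be any distribution on $\mathbb B$, and let $\phi$ be the probability that $X\sim\mu$ fails.*

*(i) If (H) holds and the model is accurate, then $\phi\le\eta$.*

*(ii) For every model there is a smooth manifold $\mathcal M'\in\mathcal G(k,\tau/R^{16},R^{9k}V)$ such that*
$$\mu\{x:\operatorname{dist}(x,\mathcal M')>6\varepsilon'\}\le\phi+\eta .$$

Markov's inequality applied to (H) gives $\mu\{\operatorname{dist}(\cdot,\mathcal M)>\varepsilon/\sqrt\eta\}\le\eta$. Part (ii) recovers this up to absolute constants, with no loss in dimension. The reach and the $k$-th root of the volume lose factors polynomial in $R$.

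To estimate the dimension, fix $k_0<d$ for which (1) holds, and fix $\beta\in(0,1)$. For $k=1,\dots,k_0$, keep $\tau,v,\varepsilon,\eta,R$ unchanged and run Algorithm 1 on $\lceil3\eta^{-1}\log(k_0/\beta)\rceil$ held-out points. *Accept* $k$ if at most a fraction $2\eta$ of them fail. Let $\hat k$ be the first accepted value. To test a single $k$, it suffices to use $\lceil3\eta^{-1}\log(1/\beta)\rceil$ points.

**Corollary 5.2.** *With probability at least $1-\beta$, the following statements hold.*

1. *Whatever the model, if $k$ is accepted, then all but $5\eta$ of the mass of $\mu$ lies within $6\varepsilon'$ of a manifold in $\mathcal G(k,\tau/R^{16},R^{9k}V)$.*
2. *If the model is accurate and (H) holds for some $k\le k_0$, then $\hat k\le k$.*
3. *Suppose in addition that $\mu$ has a density at most $D/\operatorname{vol}(\mathcal M)$ on some $\mathcal M\in\mathcal G(k,\tau,V)$, and that $\varepsilon\le\tau/(D^2R^{20})$. Then $\hat k=k$.*

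The third statement covers the setting of [20] for closed manifolds. It gives exact recovery at positive noise with an inexact score. The next result shows that the model is necessary.

**Proposition 5.3.** *Fix parameters satisfying (1) with $\tau\le1/16$, and let $N=\lfloor v/(2k+2)\rfloor$. Consider a test that uses only $n$ samples. Suppose it accepts with probability at least $2/3$ under (H), and rejects with probability at least $2/3$ whenever the conclusion of Corollary 5.2(1) is false. If $d$ is large enough, then $n\ge\sqrt{N/2}$.*

For example, take $\tau=1/16$, $v=16^k$, $\varepsilon=k^{-21}$, fixed $\eta$ and large $k$. Testing from samples needs $\Omega(4^k/\sqrt k)$ points. With a diffusion model, $O(1)$ points and polynomial time suffice.

All proofs are in Appendix A.

## 6 Limitations

The exponents are large and have not been optimised. The result concerns complexity, and we report no experiments.

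The cost of training is not counted. By Proposition 5.3, learning an accurate model needs exponentially many samples in the worst case. Our theorem says that when training does succeed, its geometric conclusion can be verified. A rejection refutes (H) only if the model is accurate.

The conclusion in [9] bounds the mean squared distance, whereas ours discards a small fraction of the mass. Our loss factors depend on $\log v$, $\log(\tau/\varepsilon)$ and $\eta$ as well as on $k$, and we require (1). Finally, $\mathcal M'$ is shown to exist but is not computed. It is a disjoint union of embedded spheres and carries no information about the topology of the data.

## 7 Conclusions and further directions

Testing the manifold hypothesis reduces in polynomial time to score estimation, for arbitrary distributions, and a positive answer does not depend on trusting the score. Three questions remain open: the smallest possible loss in reach, whether discarding mass can be avoided, and whether (i) survives a constant fraction of distant outliers.

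## Appendix A Proofs

The letter $C$ denotes absolute constants that do not depend on $C_0$ or $C_1$. We fix $C_1$ first and then take $C_0$ large. Balls are closed, and ties are broken by fixed measurable rules. From (1) and the definition of $L$,
$$\max(k,L+9)\le\Lambda,\quad \frac{\varepsilon\tau}{R^2}\le r_L^2\le\varepsilon\tau,\quad\sigma_{L+4}\ge R^4\varepsilon,\quad R^{2(L+9)}\le\frac1\varepsilon.\tag{3}$$

Algorithm 1 grows $b+L+1$ trees. Together they have at most $4b^{L+2}\le\varepsilon^{-16}$ edges. Since $t_*\le\varepsilon^{-3}$, the grid has at most $2\varepsilon^{-21}$ points. This proves the cost bound.

### Geometric facts

For a compact $C^2$ submanifold $\mathcal M$ without boundary, let $\mathbf N_p$ be the orthogonal projection onto the normal space at $p$.

- **(G1)** $\mathcal M$ has reach at least $\tau$ if and only if $|\mathbf N_p(q-p)|\le|q-p|^2/(2\tau)$ for all $p,q\in\mathcal M$ [7, Theorem 4.18].
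- **(G2)** In that case $\|\mathbf N_p-\mathbf N_q\|_{\mathrm{op}}\le|p-q|/\tau$ [1].
- **(G3)** In that case $\operatorname{vol}(\mathcal M\cap B(p,r))\ge\omega_kr^k(1-r^2/4\tau^2)^{k/2}$ for $p\in\mathcal M$ and $r\le\tau/4$ [18, Lemma 5.3].

By (G3) and a packing argument, each $\mathcal M\in\mathcal G(k,\tau,V)$ has an $r$-net of at most $S(r)$ points when $r\le\tau/2$.

### Preliminary lemmas

**Lemma A.1.** *Let the model be accurate. Start the true process and the sampler at a grid time $s$ from the same state, distributed as $\xi_s$. The expected Kullback–Leibler divergence of the true grid path with respect to the sampler's is at most $2\varepsilon^{18}$.*

*Proof.* Let $\underline t$ be the last grid time not after $t$. Both drifts are bounded. Girsanov's theorem and the martingale property therefore bound the divergence by
$$\frac12\int_0^{t_*}\Big(\mathbb E|m_t-m_{\underline t}|^2+\mathbb E|m_{\underline t}-\hat m_{\underline t}(\xi_{\underline t})|^2\Big)dt .$$
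The expected squared increments of $m$ sum to at most 1, so the first term integrates to at most $\varepsilon^{18}$. The second contributes at most $\varepsilon^{18}$ on the first step and at most $t_*\varepsilon^{22}\le\varepsilon^{19}$ afterwards. ∎

**Lemma A.2.** *Assume (H), and fix an $\varepsilon$-net of $\mathcal M$ with at most $e^\Lambda$ points. For $t=\sigma^{-2}$, let $p$ be the net point nearest to $\xi_t/t$. Then*
$$\mathbb E|X-p|^2\le C(\varepsilon^2+\sigma^2\Lambda),\qquad\mathbb E|\mathbf N_p(X-p)|^2\le C(\varepsilon^2+\sigma^4\Lambda^2/\tau^2).$$

*Proof.* Write $\xi_t/t=X+\sigma Z$. Let $q$ be the net point nearest to $X$, and put $\Delta=|X-q|$. Then $\mathbb E\Delta^2\le4\varepsilon^2$. Let $\Gamma$ be the maximum of $|\langle Z,e\rangle|$ over the unit directions $e$ joining two net points. There are at most $e^{2\Lambda}$ of them, so $\mathbb E\Gamma^4\le C\Lambda^2$.

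The choice of $p$ gives $|p-q|^2\le2\langle X+\sigma Z-q,\,p-q\rangle$. Hence $|p-q|\le2\Delta+2\sigma\Gamma$, which proves the first bound.

If $\Delta\ge\sigma\Gamma$, then $|\mathbf N_p(q-p)|\le4\Delta$. Otherwise (G1) gives $|\mathbf N_p(q-p)|\le8\sigma^2\Gamma^2/\tau$. The second bound follows. ∎

**Lemma A.3.** *Let $q_1,\dots,q_{b+1}$ be i.i.d. quadratic forms on a Euclidean space, with $0\le q_i\le\Theta\|\cdot\|^2$. Fix $\ell$, and let $a$ minimise $\|a-\ell\|^2+b^{-1}\sum_{i\le b}q_i(a)$. Then*
$$\mathbb E\,q_{b+1}(a)\le(1+2\Theta/b)^2\;\mathbb E\,\frac1b\sum_{i\le b}q_i(a).$$

*Proof.* Write $q_i=\|T_i\cdot\|^2$. Put $H=I+b^{-1}\sum_{i=2}^bT_i^*T_i$ and $a^\circ=H^{-1}\ell$. The normal equations give $H(a^\circ-a)=T_1^*T_1a/b$. Since $H\succeq I$,
$$\|T_i(a^\circ-a)\|\le(\Theta/b)\|T_1a\|\quad\text{for every }i.$$
The vector $a^\circ$ is independent of $(q_1,q_{b+1})$, so $\|T_{b+1}a^\circ\|$ and $\|T_1a^\circ\|$ have the same law. Two triangle inequalities in $L^2$ give $\mathbb Eq_{b+1}(a)\le(1+2\Theta/b)^2\,\mathbb Eq_1(a)$. Symmetry among $q_1,\dots,q_b$ finishes the proof. ∎

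### Proof of Theorem 5.1(i)

Consider the *ideal experiment*, in which children are drawn from the true transition kernel of $\xi$ and everything else is unchanged. Every node of level $j$ is then distributed as $\xi_{t_j}$. By Lemma A.1 and the chain rule, the divergence of the ideal experiment from the actual one is at most $\varepsilon^{-16}\cdot2\varepsilon^{18}$. By Pinsker's inequality, their failure probabilities differ by at most $\varepsilon\le\eta/4$. We work in the ideal experiment.

Let $p_j$ be the net point of Lemma A.2 at time $t_j$, and let $c_*=\hat m_{t_*}(\xi_{t_*})$. The conditional mean is the best predictor of $X$, and the model is accurate. Hence
$$\mathbb E|X-c_j|^2\le C\sigma_j^2\Lambda\quad(j\le L+4),\qquad\mathbb E|X-c_*|^2\le C\varepsilon^2.\tag{4}$$
For $t\ge t_i$, the vector $\mathbf N_{p_i}(m_t-p_i)$ is a conditional expectation of $\mathbf N_{p_i}(X-p_i)$. Jensen's inequality and accuracy give
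$$\mathbb E|\mathbf N_{p_i}(c-p_i)|^2\le C(\varepsilon^2+\sigma_i^4\Lambda^2/\tau^2)\quad\text{for }c\in\{c_i,c_{i+1},c_*\}.\tag{5}$$

**Step 1: the true normal spaces have bounded cost.** Define the $\mathbb R^d$-valued maps
$$\ell^*_{-1}(y)=\mathbf N_{p_0}(y-c_0),\qquad\ell_j^*(y)=\mathbf N_{p_j}(y-p_j)\quad(j\ge0).$$
Each $\ell_j^*$ with $j\ge0$ depends only on the state at time $t_j$. We may therefore use this rule as a competitor in (2) at every node of a tree. Each root-to-leaf path has the law of the true process. Dropping the indicators, the matrix $A$ of one tree satisfies
$$\mathbb E\operatorname{tr}(\mathbf N_{p_0}A)=\mathbb E\,Q_{w_0}(\ell^*_{-1})\le\sum_{j=0}^L\mathbb E\|\ell_j^*-\ell_{j-1}^*\|_{w_j}^2+\frac{\mathbb E|\ell_L^*(c_*)|^2}{\varepsilon^2}.$$
By (5), (3) and $\sigma_{j-1}=r_j$,
$$\mathbb E|(\ell_j^*-\ell_{j-1}^*)(c_j)|^2\le C(\varepsilon^2+r_j^4\Lambda^2/\tau^2)\le CR^4r_j^4/\tau^2 .$$
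The derivative of $\ell_0^*-\ell_{-1}^*$ is zero. For $j\ge1$ the derivative is $\mathbf N_{p_j}-\mathbf N_{p_{j-1}}$, which has rank at most $2k$. By (G2) and Lemma A.2, its expected squared Hilbert–Schmidt norm is at most $Ck\Lambda r_j^2/\tau^2$.

Each term of the sum is thus at most $C/R^2$. The last term is at most $C$ by (5), because $\sigma_L^2\Lambda\le r_L^2\le\varepsilon\tau$. We obtain
$$\mathbb E\operatorname{tr}(\mathbf N_{p_0}A)\le C.\tag{6}$$

**Step 2: the estimated normal space has bounded cost.** Taking $\ell'=0$ in (2) shows that $Q_w\le\|\cdot\|_w^2$. In particular $\|A\|_{\mathrm{op}}\le R^{14}$, so
$$\operatorname{tr}A\le\operatorname{tr}(\mathbf N_{p_0}A)+kR^{14}.$$
Consequently $\operatorname{tr}A\le2\operatorname{tr}(\mathbf N_{p_0}A)$ whenever $\operatorname{tr}A>R^{15}$.

Let $\bar A$ be the average formed by the algorithm, and let $\mathcal A=\mathbb E[\bar A\mid\xi_{t_0}]$. Conditional independence gives $\mathbb E\|\bar A-\mathcal A\|_{\mathrm{HS}}\le R^{15}/\sqrt b=1/R$. The projection $UU^\top$ minimises the trace against $\bar A$ among projections of rank $d-k$, and $\|UU^\top-\mathbf N_{p_0}\|_{\mathrm{HS}}\le\sqrt{2k}$. Therefore
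$$\mathbb E\operatorname{tr}(UU^\top\mathcal A)\le\mathbb E\operatorname{tr}(\mathbf N_{p_0}\mathcal A)+\sqrt{2k}/R\le C .$$
Now let $A$ come from the fresh tree at $w_0$. It is independent of $U$ given $\xi_{t_0}$. Splitting according to whether $\operatorname{tr}A\le R^{15}$, we get
$$\mathbb E\,Q_{w_0}(\ell_{-1})=\mathbb E\operatorname{tr}(UU^\top A)\le\mathbb E\operatorname{tr}(UU^\top\mathcal A)+2\,\mathbb E\operatorname{tr}(\mathbf N_{p_0}A)\le C.\tag{7}$$

**Step 3: the cost stays bounded along the held-out path.** Let $w_{L+1}$ denote the leaf $\xi_{t_*}$. For $j\le L$, let $Q_{w_j}$ come from the fresh tree at $w_j$. Let $I_j$ be the indicator that $|c_{w_{i+1}}-c_{w_i}|\le2r_i$ for all $i<j$.

Suppose $w'$ is a child of a level-$j$ node $w$ and $|c_{w'}-c_w|\le2r_j$. Then every affine $\ell$ satisfies $|\ell(c_{w'})|^2\le5r_j^4R^6\tau^{-2}\|\ell\|_w^2$. It follows that
$$Q_{w'}\le5R^6\|\cdot\|_w^2 .$$
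For a leaf this uses $r_L^2\le\varepsilon\tau$. For a node it uses $Q_{w'}\le\|\cdot\|_{w'}^2\le(5R^4+R^2)\|\cdot\|_w^2$.

Condition on the path up to $t_j$ and on all trees used to define $\ell_{j-1}$, but not on $X$. By the Markov property, $w_{j+1}$ with its fresh tree is distributed as an additional independent child of $w_j$ with its subtree. Lemma A.3 gives
$$\mathbb E\big[I_j\|\ell_j-\ell_{j-1}\|_{w_j}^2+I_{j+1}Q_{w_{j+1}}(\ell_j)\big]\le(1+10R^6/b)^2\,\mathbb E\big[I_jQ_{w_j}(\ell_{j-1})\big].$$
The product of these $L+1$ factors is at most 2. Iterating and using (7),
$$\mathbb E[I_{L+1}J]\le C,\qquad J:=\sum_{j=0}^L\|\ell_j-\ell_{j-1}\|_{w_j}^2+\frac{|\ell_L(c_*)|^2}{\varepsilon^2}.\tag{8}$$

**Step 4: condition (a).** Fix $j\le L+4$. By (4), the event $|X-c_j|>r_j$ has probability at most $C\Lambda/R^2$.

Let $f=\int f_x\,d\mu(x)$. By Lemma A.1, the event $f>2\hat f$ has probability at most $2\operatorname{TV}(f,\hat f)\le2\varepsilon^9$.

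The $\sigma_j$-neighbourhood of $\mathcal M$ contains $X$ except with probability $\varepsilon^2/\sigma_j^2\le R^{-8}$. Partition it into at most $S(\sigma_j)$ sets of diameter at most $4\sigma_j$. If $x$ lies in such a set $E$ and $\mu(E)>0$, Jensen's inequality gives
$$\int\frac{f_x^2}{f}\le\frac1{\mu(E)^2}\int_E\Big(\int\frac{f_x^2}{f_{x'}}\Big)d\mu(x')=\frac1{\mu(E)^2}\int_Ee^{t_j|x-x'|^2}d\mu(x')\le\frac{e^{16}}{\mu(E)}.$$
So the expectation of $f_X/f$, restricted to $X$ in the neighbourhood, is at most $e^{16}S(\sigma_j)$. Apply Markov's inequality at the threshold $R^2S(\sigma_j)/2$. Summing over $j$, condition (a) fails with probability at most $C\Lambda^2/R^2\le\eta/4$.

**Step 5: conditions (b) and (c).** By (4) and (8), we can fix $C_1$ so that, with probability at least $1-\eta/4$,
$$|X-c_*|\le\varepsilon'/3\qquad\text{and}\qquad I_{L+1}J\le C_1^2/(9\eta).$$
Suppose that (a) also holds. Since $\varepsilon'\le R\varepsilon\le r_L$, we have $I_{L+1}=1$. Hence (b) holds and $|\ell_L(c_*)|\le\varepsilon'/3$. By (b),
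$$\|D\ell_L\|_{\mathrm{op}}\le1+\sum_jR^4r_j/\tau\le2 .$$
Thus $|\ell_L(X)|\le\varepsilon'$, which is (c). The total failure probability is at most $3\eta/4$. ∎

### Proof of Theorem 5.1(ii)

Fix any model. Let $\pi(x)$ be the probability that $x$ passes, and let $G=\{x\in\mathbb B:\pi(x)\ge\eta\}$. If $\phi+\eta\ge1$, a sphere of radius $\tau/R^{16}$ proves the claim. We assume otherwise, so $G$ is nonempty.

**Step 1: small nets.** Fix $j\le L+4$. For $x\in G$, consider the set of grid paths up to $t_j$ on which $|x-c_j|\le r_j$ and $f_x\le R^2S(\sigma_j)\hat f$. Its probability under $f_x$ is at least $\eta$. Its probability under $\hat f$ is therefore at least $\eta/(R^2S(\sigma_j))$.

These sets are disjoint for points more than $2r_j$ apart. Hence $G$ has a $2r_j$-net $\mathcal Z_j$ with
$$|\mathcal Z_j|\le R^2S(\sigma_j)/\eta\le R^2e^\Lambda/\eta.\tag{9}$$

**Step 2: random convex partitions.** For each $0\le j\le L$, put $\rho=r_{j+3}$ and $u_j=r_{j+5}$. Draw independent standard exponential variables $E_z$ for $z\in\mathcal Z_{j+4}$, and set
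$$\psi_z(y)=|y-z|^2-\rho^2E_z .$$
The *cell* of $z$ is the set where $\psi_z$ is minimal. Differences of these functions are nonconstant and affine, so the cells are closed convex sets with disjoint interiors. Let $z_j(x)$ be the minimiser at $x$.

We claim that each $x\in G$ satisfies the following with probability at least $1-2/R$:
$$|x-z_j(x)|\le r_{j+2},\quad\text{and }B(x,u_j)\text{ lies in the cell of }z_j(x).\tag{10}$$

By (9), all $E_z$ are at most $R$ except with probability $1/R$. On that event, any minimiser $z'$ at a point $y\in B(x,u_j)$ satisfies
$$|y-z'|^2\le(u_j+2r_{j+4})^2+R\rho^2\le2R\rho^2 .$$
Taking $y=x$ proves the first part of (10).

Suppose some $y\in B(x,u_j)$ lies outside the cell of $z=z_j(x)$, and let $z'$ be a minimiser at $y$. Then
$$\psi_{z'}(x)-\psi_z(x)\le2u_j|z-z'|\le2u_j\big(2\rho\sqrt{2R}+u_j\big)\le\rho^2/R .$$
By memorylessness, the gap between the two smallest values at $x$ stochastically dominates $\rho^2$ times a standard exponential variable. It is at most $\rho^2/R$ with probability at most $1/R$. This proves the claim.

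**Step 3: one run of the algorithm for all points.** Let $\omega$ denote all the Gaussian variables used to grow trees. For $j\le L$, the anchor $c_j$ and the map $\ell_j$ are functions of $(\omega,\xi_{t_0},\dots,\xi_{t_j})$ alone. Likewise $U$ and $\ell_{-1}$ are functions of $(\omega,\xi_{t_0})$.

Draw one $\omega$ and one $W$, independently of the partitions. For each $x$, compute these functions on the surrogate path
$$\tilde\xi_j(x)=W_{t_j}+\sum_{i=0}^j(t_i-t_{i-1})\,z_i(x),\qquad0\le j\le L,$$
where $t_{-1}$ is read as $0$.

Condition on partitions for which (10) holds at $x$ at every level. The divergence between the surrogate path and the true path $(t_jx+W_{t_j})_{j\le L}$ is then
$$\frac12\sum_{i=0}^L(t_i-t_{i-1})|x-z_i(x)|^2\le\frac{L+1}{2R^2}.$$
Their total variation distance is therefore at most $(L+1)/R$.

Say that $x\in G$ *survives* if (10) holds at every level and its surrogate path satisfies (b), (c) and $|x-c_j|\le r_j$ for all $j\le L$. Then
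$$\mathbb P(x\text{ survives})\ge\pi(x)-3(L+1)/R\ge\pi(x)-\eta .$$
For $x\notin G$ the last expression is negative. By Fubini's theorem, we can fix all the randomness so that the survivors have mass at least $1-\phi-\eta$.

**Step 4: smooth equations for the survivors.** An *address* of level $j$ is a tuple $\alpha=(z_0,\dots,z_j)\in\mathcal Z_4\times\dots\times\mathcal Z_{j+4}$. It determines a surrogate path up to $t_j$. It thus determines an anchor $c_\alpha$ and an increment $\delta_\alpha=\ell_j-\ell_{j-1}$. Define the compact convex set
$$K_\alpha=\{y\in B(c_\alpha,r_j):B(y,u_j)\text{ lies in the level-}i\text{ cell of }z_i\text{ for all }i\le j\}.$$
Distinct addresses of level $j$ give sets at distance at least $2u_j$. A survivor lies in $K_\alpha$ for each of its own addresses.

Call $\alpha$ *admissible* if $K_\alpha\ne\emptyset$ and $\delta_\alpha$ satisfies (b). With $\kappa=R^4/\tau$, this implies $|\delta_\alpha(c_\alpha)|\le\kappa r_j^2$ and $\|D\delta_\alpha\|_{\mathrm{op}}\le\kappa r_j$. For such $\alpha$, let
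$$\chi_\alpha=\big(1-\operatorname{dist}(\cdot,K_\alpha)^2/u_j^2\big)_+^2 .$$
The squared distance to a convex set has a 2-Lipschitz gradient. So $\chi_\alpha$ is $C^{1,1}$, with $|\nabla\chi_\alpha|\le4/u_j$ and $\|D^2\chi_\alpha\|\le12/u_j^2$ almost everywhere. On its support, $|\delta_\alpha|\le3\kappa r_j^2$. Since $r_j/u_j=R^5$, the product rule gives, in operator norms,
$$|\chi_\alpha\delta_\alpha|\le3\kappa r_j^2,\qquad\|D(\chi_\alpha\delta_\alpha)\|\le13\kappa R^5r_j,\qquad\|D^2(\chi_\alpha\delta_\alpha)\|\le44\kappa R^{10}.$$

Fix a point $z\in\mathcal Z_4$ that equals $z_0(x)$ for some survivor $x$. It determines $U$ and $c_0$. Let $g=\sum\chi_\alpha\delta_\alpha$, summed over the admissible addresses that begin with $z$. Within each level, the open sets $\{\chi_\alpha>0\}$ are disjoint. Summing over levels, with $r_0=\tau R^{-10}$ and $u_0=\tau R^{-15}$, we obtain
$$|g|\le4u_0/R,\qquad\|Dg\|\le26/R,\qquad\operatorname{Lip}(Dg)\le44(L+1)R^{14}/\tau\le1/u_0.\tag{11}$$

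At a survivor $x$ with $z_0(x)=z$, its own addresses have $\chi_\alpha(x)=1$, and all others have $\chi_\alpha(x)=0$. The sum telescopes to
$$U^\top(x-c_0)+g(x)=\ell_L(x),$$
which has norm at most $\varepsilon'$.

Mollify $g$ so that it changes by at most $\varepsilon'$. This preserves (11). Then $\Phi(y)=y+Ug(y)$ is a smooth diffeomorphism of $\mathbb R^d$, and both $\Phi$ and $\Phi^{-1}$ are 2-Lipschitz. It takes these survivors to within $2\varepsilon'$ of the $k$-plane
$$\Pi=\{y:U^\top(y-c_0)=0\}.$$

**Step 5: closing up the pieces.** Put $a=u_0/10$ and $K'=\{y\in\Pi:\operatorname{dist}(y,K_z)\le a\}$. This set is compact and convex. Since $4u_0/R+2\varepsilon'\le a$, it contains the projection of $\Phi(x)$ onto $\Pi$ for each of these survivors.

Choose a unit normal $n$ to $\Pi$. On the $(k+1)$-dimensional affine space $\Pi+\mathbb Rn$, consider
$$h=\operatorname{dist}(\cdot,K'-an)^2 .$$
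This function is convex and has a 2-Lipschitz gradient of norm $2\sqrt h$. It equals $a^2$ on $K'$.

Let $\tilde h$ be a sufficiently fine mollification of $h$, and put $\Sigma=\{\tilde h=a^2\}$. Then $\Sigma$ is the smooth boundary of a convex body, and $|\nabla\tilde h|\ge a$ on it. It passes within $\varepsilon'$ of every point of $K'$ and lies within $4a$ of $K_z$. For $p,q\in\Sigma$, Taylor's formula gives $|\langle\nabla\tilde h(p),q-p\rangle|\le|q-p|^2$. Hence
$$\operatorname{dist}(q-p,T_p\Sigma)\le|q-p|^2/a.\tag{12}$$

Let $\mathcal M_z=\Phi^{-1}(\Sigma)$ and $\mathcal M'=\bigcup_z\mathcal M_z$. Every survivor is within $2(2\varepsilon'+\varepsilon')=6\varepsilon'$ of $\mathcal M'$. Each $\mathcal M_z$ lies within $5a=u_0/2$ of $K_z$, so distinct pieces are at least $u_0$ apart. Thus $\mathcal M'$ is a smooth compact $k$-manifold without boundary.

*Reach.* For $p,q\in\mathcal M_z$, (11) and (12) show that $D\Phi(p)(q-p)$ lies within
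$$\Big(\frac1{2u_0}+\frac4a\Big)|q-p|^2$$
of $T_{\Phi(p)}\Sigma$. Applying $D\Phi(p)^{-1}$ gives
$$\operatorname{dist}(q-p,T_p\mathcal M')\le81\,|q-p|^2/u_0 .$$
This also holds for points in different pieces, since then $|q-p|\ge u_0$. By (G1), the reach is at least $u_0/162\ge\tau/R^{16}$.

*Volume.* The convex surface $\Sigma$ lies in a ball of radius $2r_0$, so its volume is at most $(k+1)\omega_{k+1}(2r_0)^k$. Use $\omega_{k+1}\le2\omega_k$, the bound (9), and $\sigma_4=\tau R^{-15}$. This gives
$$\operatorname{vol}\mathcal M'\le\frac{R^2}\eta\,v(4R^{15})^k\cdot2(k+1)\omega_k(4r_0)^k=\frac{2(k+1)R^2}{\eta}(16R^5)^kV\le R^{9k}V.\qquad∎$$

### Proof of Corollary 5.2

By the Chernoff bound, a value of $k$ with $\phi\le\eta$ is rejected with probability at most $\beta/k_0$. A value with $\phi\ge4\eta$ is accepted with probability at most $\beta/k_0$. A union bound and Theorem 5.1 prove the first two statements.

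For the third, put $\gamma=6\varepsilon'$, $\tau'=\tau/R^{16}$ and $r=\sqrt{\gamma\tau'}$, so that $\gamma\le r\le\tau'$. Let $\mathcal M'$ have dimension less than $k$ and reach at least $\tau'$. Let $E$ be the part of $\mathcal M$ within $\gamma$ of $\mathcal M'$. Since $5\eta\le1/2$, it suffices to show that $\mu(E)<1/2$.

Fix $p\in\mathcal M$. The nearest points on $\mathcal M'$ to the points of $E\cap B(p,r)$ are within $4r$ of each other. By (G1), the set $E\cap B(p,r)$ lies within $\gamma+8r^2/\tau'=9\gamma$ of an affine plane of dimension less than $k$. Some unit vector of $T_p\mathcal M$ is orthogonal to that plane. So the projection of $E\cap B(p,r)$ onto $T_p\mathcal M$ lies in a slab of width $18\gamma$.

By (G1) and (G2), any $q,q'\in\mathcal M\cap B(p,r)$ satisfy $|\mathbf N_p(q-q')|\le(2r/\tau)|q-q'|$. The projection is therefore injective there. By (G2), its Jacobian is at least $(1-r/\tau)^k\ge1/2$. Hence
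$$\operatorname{vol}(E\cap B(p,r))\le36\gamma\,\omega_{k-1}r^{k-1}.$$
Integrate over $p\in\mathcal M$. By Fubini's theorem and (G3), the left side integrates to at least $\operatorname{vol}(E)\,\omega_kr^k/2$. Since $\omega_{k-1}/\omega_k\le\sqrt k$,
$$\mu(E)\le72D\sqrt{k\gamma/\tau'}\le72/R<1/2.\qquad∎$$

### Proof of Proposition 5.3

We may assume $N\ge1$. Let $\mathbb S$ be a fixed $k$-sphere of radius $\tau$ about the origin. Draw $x_1,\dots,x_N$ independently and uniformly from $B(0,1/2)$. Let $\mu$ be the equal mixture of the uniform measures on the spheres $x_i+\mathbb S$. Their total volume is at most $2N(k+1)\omega_k\tau^k\le V$. Except with probability $N^22^{-d}$, the centres are at least $4\tau$ apart. The union then has reach at least $\tau$ by (G1), so (H) holds.

Let $\nu$ be the law of $x_1$ plus an independent uniform point of $\mathbb S$. It gives mass at most $(2r)^d$ to every ball of radius $r$. By (G3), every manifold in $\mathcal G(k,\tau/R^{16},R^{9k}V)$ has a $6\varepsilon'$-net whose size is bounded independently of $d$. The $\nu$-mass of its $6\varepsilon'$-neighbourhood therefore tends to zero uniformly as $d\to\infty$. For large $d$, the test must reject $\nu$ with probability at least $2/3$.

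Now draw $n$ samples from the random measure $\mu$. Conditionally on their coming from distinct spheres, their law is $\nu^{\otimes n}$. The probability of a repeated sphere is at most $n^2/(2N)$. Comparing acceptance probabilities gives
$$\frac{n^2}{2N}\ge\frac13-N^22^{-d}\ge\frac14$$
for large $d$. ∎
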